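# When Can Liquidity Pools Be Pooled?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Global Market Maker (GMM) of Bagnulo, Hernando-Veciana and Smyrniotis removes arbitrage among constant product Automated Market Makers (AMMs) on one pair of assets by letting each AMM read the reserves of the others. We determine how far this idea can go. We consider connected networks of fee-free two-asset AMMs with smooth, homogeneous, strictly curved trading functions that never exhaust a reserve. Traders may split their orders freely, and algorithms may read all reserves but move none between AMMs. Such an algorithm can be non-exploitable, arbitrage-free and as good for traders as the arbitraged market if and only if the traded pairs form a tree and AMMs on the same pair have proportional trading functions. In that case the GMM has all three properties without rebalancing, and no other algorithm with these properties ever returns more. For every network we also construct an arbitrage-free algorithm that never lowers an AMM's invariant. Within distance $\delta$ of a state where all prices agree, it costs orders below a fixed size a fraction $O(\delta^2)$ of their return. Whenever the condition above fails, there is such a state near which the order $\delta^2$ cannot be improved.

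**Keywords:** Automated Market Makers (AMMs), Global Market Maker (GMM), Arbitrage, Routing, Aggregation.

## 1 Introduction

Liquidity on a blockchain is spread over many Automated Market Makers (AMMs). Each sets its price from its own reserves, so prices drift apart and arbitrageurs are paid to bring them back together. Since reserves are public, an AMM could instead use a *global algorithm*, which quotes on the basis of all of them.

Bagnulo, Hernando-Veciana and Smyrniotis (2025), henceforth BHS, develop this idea for constant product market makers (CPMMs) on a single pair. They ask that an algorithm be *non-exploitable*, so that an AMM cannot be left with less of both assets, and *trade preserving*, so that traders do as well as with arbitraged CPMMs. Under two auxiliary conditions, they show that such an algorithm never returns more than the CPMM. This leads them to the Global Market Maker (GMM), which returns the smaller of the CPMM amount and the amount that one merged pool would return. They prove that the GMM is arbitrage-free, and that it becomes trade preserving once transfers between AMMs, or *rebalancing*, are added.

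Three questions remain. Could another algorithm be more generous than the GMM? Are the transfers needed? And what happens when AMMs use different trading functions, or when arbitrage runs around a triangle of assets?

We answer these questions for connected networks of fee-free two-asset AMMs with smooth homogeneous trading functions, under the assumptions of Section 3. All AMMs adopt the algorithm, and a swap changes only the reserves of the AMM that executes it. Unlike BHS, we let traders split orders at no cost, both under the algorithm and in the benchmark.

Our main result, Theorem 1, says that a non-exploitable, arbitrage-free and trade preserving algorithm exists exactly when the traded pairs form a tree and AMMs on the same pair have proportional trading functions. In these markets the GMM needs no rebalancing, and it returns at least as much as every other solution, in every swap and at every state. Both terms of its formula are therefore forced. In all other markets, including a triangle of CPMMs, there is no solution. We assume no continuity of the algorithm, and the impossibility holds however the benchmark's arbitrageurs take their profit.

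We then measure what is lost in the other markets. The *GMM with compensation* is arbitrage-free on every network and never lowers an AMM's invariant. Within distance $\delta$ of a state where all prices agree, orders below a fixed size lose a fraction $O(\delta^2)$ relative to the benchmark (Proposition 5). In each market excluded by Theorem 1, there is such a state near which every algorithm with these two properties imposes a loss of that order somewhere (Proposition 4).

The main step in the necessity proofs shows that a trader who is always offered nearly the benchmark terms can bring all prices into line at almost no cost. Doing so reallocates assets among the AMMs. Unless the AMMs aggregate, this changes the price impact of the next order, and the trader can profit from the change.

Section 2 reviews related work and Section 3 describes the benchmark. Section 4 analyzes global algorithms and Section 5 the GMM. Section 6 treats the remaining markets and completes the characterization. Section 7 concludes.

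## 2 Literature Review

The closest work is BHS. The GMM and the requirements we study are theirs, and our Proposition 1 adapts the argument of their Proposition 2. Our benchmark comes from the theory of constant function market makers (Angeris and Chitra, 2020) and of optimal routing across them (Angeris et al., 2022). Lee (2023) characterizes absence of arbitrage by the existence of an increasing invariant. We ask when absence of arbitrage is compatible with guarantees to each AMM and to traders.

A second literature removes arbitrage by acting on several pools at once. Zhou, Qin and Gervais (2021) attach routing and arbitrage trades to each swap, and Ramseyer et al. (2022) clear AMMs jointly in batches. Devorsetz and Herlihy (2026) treat general networks. They prove that a configuration is arbitrage-free exactly when it is Pareto efficient, and that direct transfers can reach such a configuration without lowering any invariant. Our results say when quotes alone can replace these interventions, and at what cost otherwise. The last step of our no-arbitrage proof in Proposition 5 is the argument of their Theorem 3.

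Lastly, we borrow from economic theory. Our condition is a network form of the aggregation condition of Gorman (1953); see also Chipman and Moore (1980). The GMM with compensation uses a version of the utility possibility criterion of Samuelson (1950). That absence of profitable round trips restricts price impact, and forces cross-impact to be symmetric, is known in other models from Huberman and Stanzl (2004) and Schneider and Lillo (2019). The penalized maximization in Lemma 3 is in the spirit of Ekeland (1974).

## 3 The Benchmark: Networks of Constant Function Market Makers (CFMMs)

There are assets $0,\dots,m$ and AMMs $1,\dots,n$. AMM $i$ holds two assets $a_i\ne b_i$. We view it as an edge between them and assume that the resulting multigraph is connected. Its reserves are a vector $R_i\in\mathbb R^{m+1}$, positive in these two coordinates and zero in the others. We write $\mathbf 1_a$ for a unit vector and $R^a$ for a coordinate.

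Each AMM has a *trading function* $\varphi_i$ of its two reserves. We assume that $\varphi_i$ is positive, smooth, concave and homogeneous of degree one on the open quadrant, with positive partial derivatives. We also assume that its level curves have nonzero curvature and are closed in the plane, so that they never reach an axis. The CPMM $\sqrt{xy}$ and all weighted geometric means qualify. There are no fees.

A *state* is a list $s=(R_1,\dots,R_n)$. Its *totals* are $R(s)=\sum_iR_i$ and its *liquidities* are $\ell_i(s)=\varphi_i(R_i)$. For $u$ units of one asset, the CFMM returns the amount $\Delta y_i(u;R_i)$ of the other that keeps $\ell_i$ constant. The derivative of this amount at $u=0$ is the *marginal rate*.

For a positive price vector $p$, let
$$c_i(p)=\min\{p\cdot R_i:\varphi_i(R_i)\ge1\}.$$
This cost function is smooth and concave, and it determines $\varphi_i$. The unique minimizer is $\nabla c_i(p)$, and the Hessian of $c_i$ in its two prices has rank one. A state is *aligned at $p$* if $R_i=\ell_i\nabla c_i(p)$ for all $i$, that is, if all marginal rates agree with $p$.

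**Definition.** An *arbitrage outcome* of $s$ is an aligned state with the same liquidities and with totals $\tilde R\le R(s)$. Its prices are *post-arbitrage prices* of $s$.

The balanced arbitrage of BHS is the case in which $\tilde R$ is proportional to $R(s)$.

An *order* $(a,b,t)$ sends $t$ units of $a$ in exchange for $b$. Let $U(R)$ be the set of positive vectors $\ell$ such that some state with totals $R$ has liquidities at least $\ell$. For $\ell\in U(R)$, put
$$B(R,\ell;a,b,t)=\max\{y:\ \ell\in U(R+t\mathbf 1_a-y\mathbf 1_b)\}.$$
This is the return of an optimally routed order. When $R$ is the vector of totals of the state with liquidities $\ell$ aligned at $\pi$, we write $B_\pi(\ell;a,b,t)$. This is our benchmark.

In all estimates, states and normalized prices range over compact sets, and constants may depend on these sets and on the market. States with liquidities bounded below and totals bounded above lie in a compact set. Two quantities are *comparable* if their ratio is bounded above and below by positive constants.

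Fix prices $\theta$ at which to value the assets, and define
$$e_i=\theta\cdot R_i-\varphi_i(R_i)c_i(\theta)\ge0,\qquad \chi_i=\frac{\mathbf 1_{a_i}}{\theta_{a_i}}-\frac{\mathbf 1_{b_i}}{\theta_{b_i}}.$$
The *excess* $e_i$ measures how far AMM $i$ is from alignment at $\theta$. A *flow of value $\varepsilon$* from $a$ to $b$ is a vector $f\in\mathbb R^n$ with $\sum_if_i\chi_i=\varepsilon(\mathbf 1_a/\theta_a-\mathbf 1_b/\theta_b)$.

**Lemma 1.**

*(a) The function $\sqrt{e_i}$ is Lipschitz in $R_i$. It is comparable to $|\nabla e_i|$, to $|\nabla e_i\cdot\chi_i|$, to $|R_i-\ell_i\nabla c_i(\theta)|$, and to the gap between the marginal rate of $i$ and the rate given by $\theta$.*

*(b) There is a smooth $k_i=k_i(\ell_i,\theta)>0$ with $e_i(\ell_i\nabla c_i(\theta)+x\chi_i)=\frac12k_ix^2+O(|x|^3)$.*

*(c) If $\varepsilon$ is small and $f=O(\varepsilon)$ is a flow of value $\varepsilon$ from $a$ to $b$, then*
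$$\theta_bB_\theta(\ell;a,b,\varepsilon/\theta_a)\ge\varepsilon-\tfrac12\sum_ik_if_i^2-O(\varepsilon^3).$$
*In particular, $B_\theta(\ell;a,b,t)\ge(\theta_a/\theta_b)(1-Ct)t$ for small $t$.*

*Proof.* The function $e_i$ is smooth, convex and homogeneous. It vanishes exactly on the ray through $\nabla c_i(\theta)$, and its second derivative across that ray is positive by the curvature assumption. Each quantity in (a) vanishes exactly on the ray and to first order, so each is comparable to the distance from the ray. The bound $|\nabla e_i|=O(\sqrt{e_i})$ gives the Lipschitz property. Part (b) is Taylor's formula.

For (c), move each AMM along its level curve until its reserve of $a_i$ has changed by $f_i/\theta_{a_i}$. Its reserves change by $f_i\chi_i+O(\varepsilon^2)$, and their value rises by $\frac12k_if_i^2+O(\varepsilon^3)$. The totals of the assets other than $b$ now differ by $O(\varepsilon^2)$ from what the order requires. Correct them by moving the AMMs of a spanning tree rooted at $b$ along their curves, starting from the leaves. These moves have size $O(\varepsilon^2)$ and change values by $O(\varepsilon^3)$. The amount of $b$ released is worth $\varepsilon$ minus the total rise in value. ∎

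## 4 The Analysis of Global Market Makers

### 4.1 The Requirements

A *global algorithm* specifies, for every state, every AMM and every amount of one of its assets, how much of the other asset the AMM returns. The return is nonnegative and smaller than the reserve. The AMM adds the input to its reserves and pays the return from them, and no other reserves change. A state is *reachable* from another if a finite, possibly empty, sequence of swaps leads to it.

> **Toy example, Part 1: Why orders must be split.** Two CPMMs hold $(x,y)=(4,1)$ and $(1,1)$. Balanced arbitrage brings both reserve ratios to $2/5$, and the first AMM then holds $\sqrt{8/5}>1$ units of $Y$. A large order obtains more than one unit from it. Before arbitrage, neither AMM holds that much. Without transfers, no algorithm can match the benchmark in a single swap.

A *route* for an order $(a,b,t)$ splits $t$ into finitely many pieces and sends them, one after another, along simple paths from $a$ to $b$. Along a path, the return of each swap is the input of the next. Let $Y(s;a,b,t)$ be the supremum of the total return over all routes from $s$.

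**Definition.** A global algorithm is

- *safe* if no swap lowers the liquidity of the AMM that executes it;
- *exploitable* if some swap takes an AMM from $R_i$ to $R_i'$ and, from some state in which it holds $R_i'$, some route leaves it with $R_i''\le R_i$ and $R_i''\ne R_i$;
- *arbitrage-free* if no state $s'$ reachable from a state $s$ has $R(s')\le R(s)$ and $R(s')\ne R(s)$;
- *trade preserving* if every state $s$ has post-arbitrage prices $\pi(s)$ such that $Y(s;a,b,t)\ge B_{\pi(s)}(\ell(s);a,b,t)$ for all orders.

Exploitability and trade preservation are the notions of BHS with routes in place of single swaps. The arbitrage outcome used for comparison may depend on the state in any way.

**Proposition 1.** *A trade preserving algorithm is non-exploitable if and only if it is safe.*

*Proof.* A safe algorithm is not exploitable, because $\varphi_i$ is strictly increasing.

Conversely, suppose that a swap leads to $R_i'=R_i+u\mathbf 1_a-v\mathbf 1_b$ with $\varphi_i(R_i')<\varphi_i(R_i)$. At $R_i'$, the CFMM returns more than $u$ units of $a$ for $v$ units of $b$. For small $\eta>0$, it therefore returns more than $u+\eta$ for $v-\eta$.

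Take an aligned state in which $i$ holds $R_i'$ and the other AMMs together hold at most $\eta$ of each asset. This state is its own unique arbitrage outcome, so some route for $(b,a,v-\eta)$ returns more than $u+\eta$. Afterwards the whole market holds at most $R_i^b$ of $b$ and less than $R_i^a$ of $a$. The same is then true of AMM $i$. ∎

We also need an approximate form of trade preservation. Fix a bound $\bar t>0$ on the size of orders, on which constants may depend.

**Definition.** An algorithm has *shortfall at most $\sigma$ at $s$ relative to $\pi$* if
$$Y(s;a,b,t)\ge(1-\sigma)B_\pi(\ell(s);a,b,t)$$
for all orders with $t\le\bar t$. If $\pi$ is not mentioned, we mean that this holds for some post-arbitrage prices of $s$.

When $\sigma>0$, each such order has a route that returns at least $(1-2\sigma)B_\pi$. We call it a *good route*.

### 4.2 Traders Can Align the Market

Fix valuation prices $\theta$. The *gain* of a swap is the value of its return minus the value of its input. If $\pi(s)$ denotes the reference prices at $s$, we measure their distance from $\theta$ by
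$$\omega(s)=\max_{a,b}\frac{\pi_a(s)/\pi_b(s)}{\theta_a/\theta_b}-1\ge0.$$

**Lemma 2.** *Consider a safe algorithm and a route for an order whose input has small value $\varepsilon$.*

*(a) The inputs of all its swaps have total value $O(\varepsilon)$, and it stays within $O(\varepsilon)$ of its initial state.*

*(b) Suppose also that the algorithm is arbitrage-free and the route is good. Suppose that at every visited state, including the first and last, the shortfall relative to $\pi(s)$ is at most $\sigma\le1/4$ and $\omega(s)\le\bar\omega$. Put $h=\bar\omega+\sigma+\varepsilon$. Then each swap gains at most $Ch$ times the value of its input, and the absolute gains of all swaps sum to at most $Ch\varepsilon$.*

*Proof.* Liquidities do not fall, and totals exceed their initial levels by at most the input of the order. Marginal rates are therefore bounded along the route. A safe swap returns at most the marginal rate times its input, and a path has at most $n$ swaps. This proves (a).

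For (b), let a swap send $u$ of $a'$, return $v$ of $b'$ and lead to $s'$. Since there is no arbitrage, Lemma 1(c) gives
$$u\ge Y(s';b',a',v)\ge\frac{(1-\sigma)(1-C\varepsilon)}{1+\bar\omega}\,\frac{\theta_{b'}}{\theta_{a'}}\,v.$$
This is the bound on a single gain. By (a), the positive gains sum to $O(h\varepsilon)$. Since the route is good, Lemma 1(c) shows that all the gains sum to at least $-Ch\varepsilon$. Hence the negative gains are also $O(h\varepsilon)$ in total. ∎

Given an initial state $s^0$, let $g_i(s)=\theta\cdot(R_i(s^0)-R_i(s))$ be the trader's cumulative gain from AMM $i$. Let $\rho>0$ range over a bounded interval and satisfy $\sum_ie_i(s^0)\le\rho^2$. Put
$$\Omega=\Big\{s:\ \ell(s)\ge\ell(s^0),\ \sum_ig_i(s)\ge-\rho^2\Big\}.$$
On $\Omega$ we have $\sum_i[e_i(s)+(\ell_i(s)-\ell_i(s^0))c_i(\theta)]\le2\rho^2$. By Lemma 1(a), $\Omega$ lies within $O(\rho)$ of $s^0$.

The next lemma says that the trader can nearly align the market at $\theta$ without a significant loss. She cannot simply trade with the AMMs that are out of line, since the algorithm decides which AMMs offer acceptable terms. The proof uses the fact that the depth of the benchmark cannot be matched unless those AMMs take part.

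**Lemma 3.** *For every $K$ there are constants $\lambda,c,C>0$, independent of $\rho$, $\sigma$ and the algorithm, with the following property. Let $0<\sigma\le c\rho$. Suppose that a safe and arbitrage-free algorithm has shortfall at most $\sigma$, relative to prices $\pi(s)$ with $\omega(s)\le K\rho$, at every state reachable from $s^0$ within distance $\rho$ of $\Omega$. Then some $s^*\in\Omega$ reachable from $s^0$ satisfies*
$$\omega(s^*)\le C\sigma,\qquad \sum_ie_i(s^*)\le C\sigma^2,\qquad \sum_ig_i(s^*)\ge\lambda\sum_i|g_i(s^*)|-C\sigma\rho.$$

*Proof.* We choose a small $\beta>0$, then a small $\lambda\le1/n$, then a large $M$, and finally $c$. Put $\tau=M^{2n+2}\sigma$. The choice of $c$ will make $\tau$ and $\tau/\rho$ as small as needed. Define
$$\Phi(s)=\sum_i\Big(g_i-\lambda|g_i|-\lambda\tau\sqrt{e_i+\tau^2}\Big)+\beta\,\omega(s)^2.$$
This function is bounded on the states of $\Omega$ reachable from $s^0$. Choose such a state $s^*$ at which $\Phi$ is at least $\Phi(s^0)$ and within $\beta\sigma^2$ of its supremum. Write $\omega^*=\omega(s^*)$. From $\Phi(s^*)\ge\Phi(s^0)$ we get
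$$\sum_i\big(g_i(s^*)-\lambda|g_i(s^*)|\big)\ge-\tau\rho-\beta\omega^{*2}.\tag{1}$$
It therefore suffices to show that $\omega^*=O(\sigma)$ and that $e_i(s^*)<\tau^2$ for all $i$.

*Step 1: test orders.* We may assume $\tau\le\rho/4$ and $\beta K^2\le1/4$, so (1) gives $\sum_ig_i(s^*)\ge-\rho^2/2$. Execute from $s^*$ a good route for an order of value $\varepsilon\le\varepsilon_0\rho$, where $\varepsilon_0$ is a small constant. By Lemma 2(a), the route stays within $\rho$ of $\Omega$. By Lemma 2(b) with $\bar\omega=K\rho$, its absolute gains sum to at most $\rho^2/2$. Thus it stays in $\Omega$.

Let $s$ be a visited state, and let $\Delta$ denote changes from $s^*$ to $s$. We have
$$\Delta e_i=-\Delta g_i-c_i(\theta)\Delta\ell_i,\qquad\Delta\ell_i\ge0.\tag{2}$$
Also $\tau\,\Delta\sqrt{e_i+\tau^2}=\nu_i\Delta e_i$, where
$$\nu_i=\frac{\tau}{\sqrt{e_i(s)+\tau^2}+\sqrt{e_i(s^*)+\tau^2}}\le\frac12.$$
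The inequality $\Phi(s)\le\Phi(s^*)+\beta\sigma^2$ now gives
$$\beta\omega(s)^2+\sum_i\Delta g_i-2\lambda\sum_i|\Delta g_i|+\lambda\sum_i\nu_ic_i(\theta)\Delta\ell_i\le\beta(\omega^{*2}+\sigma^2).\tag{3}$$
Let $\bar\omega$ be the largest value of $\omega$ along the route. By (3) and Lemma 2(b),
$$\beta\bar\omega^2\le\beta(\omega^{*2}+\sigma^2)+C_1(\bar\omega+\sigma+\varepsilon)\varepsilon.\tag{4}$$
The constants $\varepsilon_0$ and $C_1$ do not depend on $\beta$, $\lambda$ or $M$.

*Step 2: the reference prices are close to $\theta$.* Suppose that $\omega^*\ge A\sigma$ for a large constant $A\ge1$. Test a pair $(a,b)$ attaining $\omega^*$ with $\varepsilon=8\beta\omega^*$. This is allowed when $\beta$ is small. With $8\beta\le1$, inequality (4) gives
$$\bar\omega^2\le2\omega^{*2}+8C_1\omega^*(\bar\omega+2\omega^*).$$
So $\bar\omega\le L\omega^*$ for a constant $L$ independent of $\beta$, $\lambda$ and $M$. By Lemma 2(b), $\sum_i|\Delta g_i|\le C(L+2)\omega^*\varepsilon$.

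At the end of the route,
$$\sum_i\Delta g_i\ge\varepsilon\big[(1-2\sigma)(1+\omega^*)(1-C\varepsilon)-1\big]\ge\tfrac34\omega^*\varepsilon$$
if $\beta$ is small and $A$ is large. For small $\lambda$, the left side of (3) is then at least $\frac12\omega^*\varepsilon=4\beta\omega^{*2}$. The right side is at most $2\beta\omega^{*2}$. This contradiction proves $\omega^*<A\sigma$.

Fix $\beta$, $\lambda$ and $A$. For any test with $\varepsilon\ge\sigma$, inequality (4) gives $\bar\omega=O(\varepsilon)$. By Lemma 2(b), each swap gains at most $C_2\varepsilon$ times the value of its input. The same lemma and (3) give
$$\Delta g_i=O(\varepsilon^2),\qquad\nu_i\Delta\ell_i=O(\varepsilon^2).\tag{5}$$
These constants, and the implied constants below, do not depend on $M$.

*Step 3: a lower bound on the cost of an order.* Put $d_i=\sqrt{e_i(s^*)}$ and suppose that $d_j\ge\tau$ for some $j$. One of the $n+1$ intervals $[M^{2r}\sigma,M^{2r+2}\sigma)$, $r=0,\dots,n$, contains no $d_i$. For that $r$, put $\varepsilon=M^{2r+1}\sigma$. Then
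$$M\sigma\le\varepsilon\le\tau/M\le1/M.$$
Each AMM is either *near*, with $d_i<\varepsilon/M$, or *far*, with $d_i\ge M\varepsilon$. AMM $j$ is far.

Test the order of value $\varepsilon$ from $a_j$ to $b_j$, and let $\Delta$ refer to the final state. Let $f_i=O(\varepsilon)$ be the change in the value of AMM $i$'s reserve of $a_i$. By (5), $\Delta R_i=f_i\chi_i+O(\varepsilon^2)$. With $k_i=k_i(\ell_i(s^*),\theta)$, we claim that
$$-\Delta g_i\ge\tfrac12k_if_i^2-O(\varepsilon^2/M)\quad\text{for all }i.\tag{6}$$

A near AMM ends at $\ell_i(s^*)\nabla c_i(\theta)+f_i\chi_i+O(\varepsilon/M)$. By Lemma 1(a,b), $\Delta e_i=\frac12k_if_i^2+O(\varepsilon^2/M)$. So (6) follows from (2).

For a far AMM and large $M$, the function $\sqrt{e_i}$ lies between $d_i/2$ and $2d_i$ on a ball containing all its visited reserves. By (2) and (5), $\Delta e_i=O(\varepsilon^2(1+d_i/\tau))$. By Lemma 1(a) and the mean value theorem, $|\Delta e_i|\ge c'd_i|f_i|-O(d_i\varepsilon^2)$ for a constant $c'>0$. Hence
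$$f_i=O(\varepsilon^2/d_i+\varepsilon^2/\tau+\varepsilon^2)=O(\varepsilon/M).\tag{7}$$

Throughout the route, this AMM's marginal rate for one of its two assets exceeds the rate given by $\theta$ by a factor of at least $1+c'd_i$, after reducing $c'$ if necessary. Let a swap change the value of its reserve of that asset by $\xi$. If the swap sends that asset, its gain is at most $C_2\varepsilon\xi$. Otherwise $\xi\le0$, and safety makes the input worth at least $(1+c'd_i)|\xi|$. The gain is then at most $c'd_i\xi\le C_2\varepsilon\xi$ for large $M$. Summing over swaps gives
$$\Delta g_i\le C_2\varepsilon\big(|f_i|+O(\varepsilon^2)\big).$$
Together with (7), this proves (6) for far AMMs.

*Step 4: the benchmark is cheaper.* We have $\sum_if_i\chi_i=\varepsilon\chi_j+O(\varepsilon^2)$. Changing $f$ by $O(\varepsilon^2)$ on a spanning tree makes it an exact flow of value $\varepsilon$ and preserves (6) and (7). Put $Q=\sum_ik_if_i^2$. Some $|f_i|$ is at least $\varepsilon/n$, so $Q\ge c''\varepsilon^2$ for a constant $c''>0$. By (6), the trader loses at least $Q/2-O(\varepsilon^2/M)$.

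For $0<\alpha<1$, form another flow by multiplying $f$ by $1-\alpha$ and adding $\alpha\varepsilon$ on edge $j$. Apply Lemma 1(c) to this flow at the prices $\pi(s^*)$, which are within $O(\sigma)$ of $\theta$ after normalization. Since the route is good and $f_j=O(\varepsilon/M)$, the trader loses at most
$$\tfrac12(1-\alpha)^2Q+\tfrac12\alpha^2k_j\varepsilon^2+O(\varepsilon^2/M).$$
Comparing the two bounds gives $\alpha c''\le\alpha^2k_j+O(1/M)$. This is false for a small fixed $\alpha$ and large $M$. Hence every $d_i$ is below $\tau$. ∎

## 5 Properties of the GMM

Call the set of AMMs on a given pair of assets a *group*.

**Definition.** A market is *poolable* if the AMMs in each group have proportional trading functions and the distinct traded pairs form a tree.

The market of BHS is poolable, with a single group. In a poolable market we rescale the trading functions so that the AMMs of a group $G$ share one function $\varphi_G$. This changes no swap. We call $R_G=\sum_{i\in G}R_i$ the *merged pool*.

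**Definition.** The GMM at an AMM $i\in G$ returns $\min\{\Delta y_i(u;R_i),\ \Delta y_i(u;R_G)\}$ for an input $u$.

For CPMMs this is the formula of BHS.

### 5.1 Trade Preservation without Rebalancing

For one group of CPMMs, the first two properties below are due to BHS.

**Proposition 2.** *In a poolable market, the GMM is safe, arbitrage-free and trade preserving.*

*Proof.* By construction, no swap lowers $\varphi_i(R_i)$ or $\varphi_G(R_G)$. Fix an initial state. Since the pairs form a tree, there are prices $p$ at which all merged pools are aligned. No sequence of swaps can take $p\cdot R_G$ below its initial value, so there is no arbitrage.

Split an order $(a,b,t)$ into $N$ equal pieces and send each along the path of groups from $a$ to $b$. In each group, use an AMM whose current marginal rate is at least that of the merged pool. One exists, because the merged reserve ratio is a weighted average of the individual ratios and the marginal rate is monotone in this ratio.

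The visited states lie in a compact set. Each swap has size $O(1/N)$ and returns the merged pool's amount less $O(1/N^2)$. So $\varphi_G(R_G)$ rises by $O(1/N)$ in total. Along a subsequence, the final merged pools converge to vectors $R_G'$ with
$$\varphi_G(R_G')=\varphi_G(R_G),\qquad\sum_G(R_G'-R_G)=t\mathbf 1_a-y\mathbf 1_b,\qquad y\le Y(s;a,b,t).$$

Now align every AMM of the initial state at $p$, keeping its liquidity. Group $G$ then holds $\gamma_GR_G$, where $\gamma_G=\sum_{i\in G}\ell_i/\varphi_G(R_G)$. Since $\varphi_G$ is superadditive, $\gamma_G\le1$, so this is an arbitrage outcome. Suppose that the benchmark fills the order by changing the group totals by $D_G$. Superadditivity gives $\varphi_G(\gamma_GR_G+D_G)\ge\gamma_G\varphi_G(R_G)$, and then
$$\varphi_G(R_G+D_G)\ge\varphi_G(R_G)=\varphi_G(R_G').$$
Choose prices $p'$ at which all the $R_G'$ are aligned. Then $p'\cdot(R_G+D_G)\ge p'\cdot R_G'$. Summing over groups gives $y\ge B_p(\ell;a,b,t)$. ∎

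### 5.2 No Algorithm Is More Generous

**Proposition 3.** *In a poolable market, a safe, arbitrage-free and trade preserving algorithm never returns more than the GMM.*

*Proof.* Safety gives the first bound in the minimum. Suppose that the second fails for a swap of $a$ for $b$ in group $G$, leading from $s$ to $s^0$. Then $\varphi_G(R_G(s^0))<\varphi_G(R_G(s))$.

Freeze all AMMs outside $G$. Routes between $a$ and $b$ use only $G$, so we obtain a safe and arbitrage-free algorithm for the two-asset market $G$. The benchmark of the whole market is at least that of $G$ alone. Hence this algorithm has zero shortfall, for orders of every size, relative to the two relevant coordinates of the post-arbitrage prices $\pi(\cdot)$. These prices stay in a compact set when the state does.

Let $\theta$ be the prices at which the merged pool $R_G(s^0)$ is aligned. Apply Lemma 3 to the market $G$, with $\rho$ and $K$ fixed and $\sigma\to0$. Along a subsequence, the states $s^*$ converge to a state aligned at $\theta$, and $\pi(s^*)\to\theta$ after normalization. The limiting merged pool $R_G^\infty$ satisfies $\theta\cdot R_G^\infty\le\theta\cdot R_G(s^0)$. Both vectors lie on the same ray, so
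$$R_G^\infty\le R_G(s^0),\qquad\varphi_G(R_G^\infty)<\varphi_G(R_G(s)).$$

From $s^*$, send the amount of $b$ that restores its total to the level at $s$. This amount is positive for small $\sigma$. Aligned AMMs of one group can match their merged pool by splitting an order proportionally. So, up to an error tending to zero, the order can obtain the CFMM return of a pool holding $R_G^\infty$. By the strict inequality above, the total of $a$ then ends below its level at $s$. This is an arbitrage from $s$. ∎

## 6 Markets That Cannot Be Pooled

### 6.1 Arbitrage Profits and Walrasian Prices

Fix a state $\bar s$ aligned at $\bar p$, with totals $\bar R$ and liquidities $\bar\ell$. From now on, prices are normalized by $p_0=1$. Define
$$V(R,\ell)=\min_{p}\Big[p\cdot R-\sum_i\ell_ic_i(p)\Big].$$
The bracket is convex in $(p_1,\dots,p_m)$. Its Hessian $H$ at $(\bar p,\bar\ell)$ is positive definite. Indeed, a null vector $x$, extended by $x_0=0$, has $x_a/\bar p_a=x_b/\bar p_b$ on every edge, and so vanishes.

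By the implicit function theorem, near $(\bar R,\bar\ell)$ there is a unique smooth minimizer $P(R,\ell)$, and
$$\nabla_RV=P,\qquad\frac{\partial V}{\partial\ell_i}=-c_i(P),\qquad dP=H^{-1}\Big(\sum_i\nabla c_i(\bar p)\,d\ell_i-dR\Big).\tag{8}$$
The last formula holds at $(\bar R,\bar\ell)$, with coordinate $0$ omitted.

The state with liquidities $\ell$ aligned at $P$ has totals $R-V\mathbf 1_0$. It follows that $\ell\in U(R)$ if and only if $V(R,\ell)\ge0$. Thus $V(s)=V(R(s),\ell(s))$ is the arbitrage profit, in asset $0$, available from the CFMMs at $s$. For any valuation prices we have $V(s)\le\sum_ie_i(s)$, so $V(s)=O(|s-\bar s|^2)$.

We will also use the following implication:
$$R'\le R,\quad\ell'\ge\ell,\quad\ell'\in U(R')\quad\Longrightarrow\quad|R-R'|+|\ell'-\ell|=O(V(R,\ell)).\tag{9}$$
It holds because $P\cdot(R-R')+\sum_i(\ell_i'-\ell_i)c_i(P)\le V(R,\ell)$ at $P=P(R,\ell)$.

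In particular, an arbitrage outcome of a state $s$ near $\bar s$ has totals $\tilde R=R(s)+O(V(s))$ and prices $P(\tilde R,\ell(s))$. For a small order, the benchmark's change in totals $D=t\mathbf 1_a-B\mathbf 1_b$ satisfies
$$V(\tilde R+D,\ell(s))=V(\tilde R,\ell(s))=0.\tag{10}$$

Finally, regard the AMMs as consumers with utilities $\varphi_i$ and endowments $R_i$. Their Walrasian prices $p^W(s)$ and utilities $\ell^W(s)$ solve
$$\ell_i^W=\frac{p^W\cdot R_i}{c_i(p^W)},\qquad p^W=P(R(s),\ell^W).$$
The derivative of $p\cdot\bar R_i/c_i(p)$ vanishes at $\bar p$. So the implicit function theorem gives a locally unique smooth solution near $\bar s$. It satisfies
$$\ell^W\ge\ell(s),\qquad V(R(s),\ell^W)=0,\qquad\sum_i\ell_i^W\nabla c_i(p^W)=R(s).\tag{11}$$

The next lemma says that absence of arbitrage must hold, approximately, as if the trader could impose the Walrasian allocation at any time.

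**Lemma 4.** *For every $A$ there are $A'$ and $C$ such that the following holds for small $\delta$. Let a safe and arbitrage-free algorithm have shortfall at most $\sigma\in(0,\delta^2]$ at all states within $A'\delta$ of $\bar s$. If $s$ is reachable from $s'$ and both lie within $A\delta$ of $\bar s$, then*
$$V(R(s'),\ell^W(s))\le C\sigma\delta.$$

*Proof.* Apply Lemma 3 with $s^0=s$, $\theta=p^W(s)$ and $\rho$ a fixed multiple of $\delta$. All states used there and below lie within $O(\delta)$ of $\bar s$, which determines $A'$. Their post-arbitrage prices are $\theta+O(\delta)$, as required. Write $\ell^*=\ell(s^*)$. We first prove
$$V(R(s'),\ell^*)\le C\sigma\delta.\tag{12}$$

Starting at $s^*$, trade each of the assets $1,\dots,m$ in turn against asset $0$, using good routes. Keep book totals $\hat R$ that start at $R(s^*)$ and record each return as exactly $1-2\sigma$ times the benchmark. The actual totals are at most $\hat R$. Choose the direction and size of the order for asset $a$ so that $\hat R^a$ becomes $R^a(s')$. By (10), an order of size $O(\delta)$ does this.

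Initially $V(\hat R,\ell^*)=O(\sigma^2)$. Before each order, (9) shows that the totals and liquidities of the current arbitrage outcome are within $O(V(\hat R,\ell^*))$ of $(\hat R,\ell^*)$. The booked change differs from the benchmark's by $O(\sigma\delta)$. By (10) and the Lipschitz continuity of $V$, the new value of $V(\hat R,\ell^*)$ is at most a constant times the old value, plus $O(\sigma\delta)$. After $m$ orders it is $O(\sigma\delta)$.

At that point $\hat R^a=R^a(s')$ for all $a\ge1$. Absence of arbitrage forces $\hat R^0\ge R^0(s')$, which proves (12).

The same argument gives (12) with $s$ in place of $s'$. Write $g_i=g_i(s^*)$. Then $\ell_i^*=\ell_i^W(s)-g_i/c_i(\theta)+O(\sigma^2)$, so (8) and (11) give
$$V(R(s),\ell^*)=\sum_ig_i+O(|g|^2+\sigma^2).$$
Combining this with (12) and Lemma 3 yields $\lambda\sum_i|g_i|\le C(\sigma\delta+|g|^2)$. Since $g=O(\delta)$, it follows that $g=O(\sigma\delta)$. Hence $\ell^*=\ell^W(s)+O(\sigma\delta)$, and (12) gives the result. ∎

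### 6.2 The Cost of Eliminating Arbitrage

> **Toy example, Part 2: The obstruction.** This example is only an illustration and is not used in the proofs. Two AMMs have trading functions $x^{3/4}y^{1/4}$ and $x^{1/4}y^{3/4}$, and reserves $(3+\delta,1-\delta)$ and $(1-\delta,3+\delta)$. The Walrasian price of $X$ is $1$. Their joint demand for $X$ has slope $-(3-\delta)/2$, against $-3/2$ once they are aligned. Suppose they trade at Walrasian marginal prices. A trader sells a small amount $t$, aligns them at no cost, and buys $t$ back in the now deeper market. For small $\delta>0$ and $t\ll\delta$, she gains about $\delta t^2/9$.

**Proposition 4.** *Suppose that the market is not poolable, and fix $\bar t>0$. There are an aligned state $\bar s$ and a constant $c>0$ with the following property. For all small $\delta$, no safe and arbitrage-free algorithm has shortfall at most $c\delta^2$ at every state within $\delta$ of $\bar s$.*

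*Proof.* *Step 1: the initial state.* Let $\mu_i=\nabla c_i(\bar p)/c_i(\bar p)$. We can choose $\bar p$ and a cycle of AMMs in which two consecutive AMMs have different $\mu_i$. If the distinct pairs contain a cycle, any $\bar p$ works, since consecutive AMMs hold different pairs. Otherwise, two AMMs on the same pair have trading functions that are not proportional. They form a cycle of length two, and their gradients $\nabla\log c_i$ differ at some $\bar p$. Take any $\bar s$ aligned at $\bar p$.

Orient the cycle. If AMM $i$ leads from $a$ to $b$ on it, put $z_i=\mathbf 1_a/\bar p_a-\mathbf 1_b/\bar p_b$. Off the cycle, put $z_i=0$. Then $\sum_iz_i=0$ and $\bar p\cdot z_i=0$.

For an asset $a$ on the cycle, column $a$ of $\sum_i\mu_iz_i^{\mathsf T}$ is $1/\bar p_a$ times the difference of two consecutive vectors $\mu_i$. So this matrix is nonzero. It is annihilated by $\bar p$ on both sides, so it remains nonzero when row and column $0$ are deleted. Call the result $\Lambda$, and put $\Gamma=H^{-1}\Lambda H^{-1}\ne0$.

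After reversing the orientation if necessary, there are $a,b\ge1$, possibly equal, with
$$\Gamma_{aa}+\Gamma_{ab}+\Gamma_{bb}>0.\tag{13}$$
Indeed, take $a=b$ if some diagonal entry is nonzero, and take any nonzero entry otherwise.

Let $s^0$ have reserves $\bar R_i+\delta z_i$. Then $R(s^0)=\bar R$, $p^W(s^0)=\bar p$ and $\ell(s^0)=\bar\ell+O(\delta^2)$. For a small constant $\kappa\in(0,1)$ and small $\delta\le\kappa$, put
$$\eta=\kappa\delta,\qquad\sigma=\kappa^4\delta^2.$$
Suppose that a safe and arbitrage-free algorithm has shortfall at most $\sigma$ within $A'\delta$ of $\bar s$. Here $A'$ is large enough for Lemma 4 to apply to the states below. Neither $A'$ nor any implied constant will depend on $\kappa$. A contradiction proves the proposition, after rescaling $\delta$.

*Step 2: two estimates.* A *move* $x$ is a good route for an order between asset $0$ and another asset, for which the benchmark would change the totals of assets $1,\dots,m$ by $x$, with $|x|\le\eta$. Consider the states reached from $s^0$ by at most two moves. Write $X(s)$ for $R(s)-\bar R$ with coordinate $0$ omitted, and put
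$$F(s)=V(R(s),\bar\ell),\qquad q(s)=P(R(s),\bar\ell)-\pi(s).$$

All visited states lie within $O(\eta)$ of $s^0$, and $\delta^2\le\eta$. They therefore have $\ell=\bar\ell+O(\eta)$, $V=O(\eta)$ and $\pi=\bar p+O(\eta)$. By Lemma 2(b) with $\theta=\bar p$, a move $x$ changes each $\bar p\cdot R_i$ by $O(\eta|x|)$. It consequently changes $X$ by $x+O(\eta|x|)$.

For a move $x$ from $s'$ to $s$, we claim
$$F(s)-F(s')\le q(s')\cdot x+O(\eta^2|x|).\tag{14}$$
Let $\tilde R$ and $D$ be as in (10) at $s'$. Since $(R(s'),\bar\ell)$ and $(\tilde R,\ell(s'))$ differ by $O(\eta)$,
$$\begin{aligned}V(R(s')+D,\bar\ell)-F(s')&=\int_0^1\big[P(R(s')+\xi D,\bar\ell)-P(\tilde R+\xi D,\ell(s'))\big]\cdot D\,d\xi\\&=q(s')\cdot x+O(\eta|x|^2).\end{aligned}$$
The actual totals exceed $R(s')+D$ by at most $O(\sigma|x|)$, and $\sigma\le\eta^2$. This proves (14).

Next, let $s$ be reached by at most two moves, and write $p^W=p^W(s)=\bar p+O(\eta)$. The reserves are $\bar R_i+\delta z_i+y_i$, with $y_i=O(\eta)$ and $\bar p\cdot y_i=O(\eta^2)$. Hence
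$$\ell_i^W(s)-\bar\ell_i=\frac{\delta\,z_i\cdot(p^W-\bar p)}{c_i(\bar p)}+O(\eta^2)=O(\delta\eta).$$
By (8), $p^W-\bar p=-H^{-1}X(s)+O(\delta\eta)$. Applying (8) again, for any $R=\bar R+O(\eta)$,
$$P(R,\ell^W(s))-P(R,\bar\ell)=-\delta\,\Gamma X(s)+O(\eta^2).$$
Let $s'$ be an earlier state in the same sequence of moves. Integrate the last identity from $R(s)$ to $R(s')$ and use $V(R(s),\ell^W(s))=0$. This gives
$$V(R(s'),\ell^W(s))=F(s')-F(s)+\delta\,(X(s)-X(s'))^{\mathsf T}\Gamma X(s)+O(\eta^2|R(s)-R(s')|).$$
By Lemma 4, we obtain our second estimate:
$$\delta\,(X(s)-X(s'))^{\mathsf T}\Gamma X(s)\le F(s)-F(s')+O\big(\sigma\delta+\eta^2|R(s)-R(s')|\big).\tag{15}$$

*Step 3: the contradiction.* Let $s^1$ follow $s^0$ by the move $\eta\mathbf 1_a$, and let $s^2$ follow $s^1$ by the move $\eta\mathbf 1_b$.

From $s'\in\{s^0,s^1\}$, the trader could instead make the move $-\kappa\eta\mathbf 1_r$ for any asset $r\ge1$. For this move, (14) and (15) give
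$$-\delta\kappa\eta\,(\Gamma X(s'))_r\le-\kappa\eta\,q_r(s')+O(\delta\kappa^2\eta^2+\sigma\delta+\kappa\eta^3).$$
Each term in the error equals $\kappa^4\delta^3$. Since $X(s^0)=0$ and $X(s^1)=\eta\mathbf 1_a$, we conclude that
$$\eta\,q_a(s^0)\le O(\kappa^3\delta^3),\qquad\eta\,q_b(s^1)\le\delta\eta^2\Gamma_{ba}+O(\kappa^3\delta^3).$$
Now apply (15) to $s'=s^0$ and $s=s^2$, and apply (14) to the two moves between them:
$$\begin{aligned}\delta\eta^2(\mathbf 1_a+\mathbf 1_b)^{\mathsf T}\Gamma(\mathbf 1_a+\mathbf 1_b)&\le\eta\,q_a(s^0)+\eta\,q_b(s^1)+O(\kappa^3\delta^3)\\&\le\delta\eta^2\Gamma_{ba}+O(\kappa^3\delta^3).\end{aligned}$$
Dividing by $\delta\eta^2=\kappa^2\delta^3$ gives $\Gamma_{aa}+\Gamma_{ab}+\Gamma_{bb}\le O(\kappa)$. For small $\kappa$, this contradicts (13). ∎

We can now state the characterization.

**Theorem 1.** *In a market satisfying the assumptions of Section 3, a non-exploitable, arbitrage-free and trade preserving global algorithm exists if and only if the market is poolable. In that case the GMM is such an algorithm, and every other one returns at most as much as the GMM in every swap and at every state.*

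*Proof.* By Proposition 1, any such algorithm is safe. Its shortfall is zero, so the market is poolable by Proposition 4. The remaining statements are Propositions 2 and 3. ∎

### 6.3 The GMM with Compensation

The merged pool can be read as the market that would exist if the AMMs rebalanced and kept the arbitrage profit. In a general market, the result depends on how they share that profit. We therefore quote an amount that would be acceptable under every way of sharing it. No rebalancing is carried out.

**Definition.** In state $s$, for $u$ units of $a$ sent to AMM $i$ in exchange for $b$, the *GMM with compensation* returns
$$\min\Big\{\Delta y_i(u;R_i),\ \inf_{\ell\in U(R(s)),\ \ell\ge\ell(s)}B(R(s),\ell;a,b,u)\Big\}.$$

For a single group with a common trading function, $U(R)=\{\ell:\sum_i\ell_i\le\varphi(R)\}$. The infimum is then the merged pool's return, and we recover the GMM.

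**Proposition 5.** *In every market satisfying the assumptions of Section 3, the GMM with compensation is safe and arbitrage-free. For each aligned state $\bar s$ there are $C,\bar t>0$ such that, at every $s$ near $\bar s$, its shortfall on orders of size at most $\bar t$ is at most*
$$C\,V(s)=O(|s-\bar s|^2).$$
*This holds relative to every choice of post-arbitrage prices.*

*Proof.* Safety is immediate.

*Arbitrage.* Suppose that swaps lead through $s^0,\dots,s^T$, with $R(s^T)\le R(s^0)$ and $R(s^T)\ne R(s^0)$. The set $\{\ell\in U(R(s^0)):\ell\ge\ell(s^T)\}$ is nonempty and compact. Choose $\ell$ in it with the largest sum of coordinates.

By safety, $\ell\ge\ell(s^r)$ for every $r$. The definition of the algorithm then shows that $\ell\in U(R(s^r))$ implies $\ell\in U(R(s^{r+1}))$. Thus $\ell\in U(R(s^T))$. Distributing the surplus $R(s^0)-R(s^T)$ among the AMMs strictly raises some liquidity. This contradicts the choice of $\ell$.

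*Available paths.* At a state $s$ near $\bar s$, let $z_i=\ell_i^W\nabla c_i(p^W)-R_i$. By the definition of $\ell^W$ and (11), $p^W\cdot z_i=0$ and $\sum_iz_i=0$. Say that AMM $i$ is *willing* to receive one of its assets $a$ if $z_i^a\ge0$. Its marginal rate for $a$ is then at least the rate given by $p^W$.

For any nonempty proper set $S$ of assets, $\sum_i\sum_{a\in S}p_a^Wz_i^a=0$. AMMs with both assets in $S$, or neither, contribute zero. By connectedness, some AMM with exactly one asset in $S$ is therefore willing to receive it. It follows that every asset can be sent to every other along a simple path of willing AMMs.

*Shortfall.* Fix $s^0$ near $\bar s$ and an order $(a,b,t)$ with $t\le\bar t$. For small $\bar t$, all routes stay near $\bar s$ by Lemma 2(a). Put $\ell^0=\ell(s^0)$. At a visited state with totals $R$, write $F=V(R,\ell^0)\ge0$ and $P=P(R,\ell^0)$.

By (9), both $\ell^W$ and every $\ell$ in the infimum are $\ell^0+O(F)$. Hence $p^W=P+O(F)$. Also, for small $u$ and any assets $a',b'$,
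$$B(R,\ell;a',b',u)\ge\frac{P_{a'}}{P_{b'}}(1-CF-Cu)\,u,$$
because by (8) paying this amount does not lower $V(\cdot,\ell)$.

Split the order into $N$ pieces of size $\varepsilon=t/N$. Send each along a path of AMMs that are willing when the piece starts. While a piece travels, $P$ and $F$ change by $O(\varepsilon)$, and each AMM is untouched until the piece reaches it. Both terms in the minimum thus obey the displayed bound, up to a relative error $O(\varepsilon)$.

The piece therefore returns at least $(P_a/P_b)(1-CF-C\varepsilon)\varepsilon$, and it raises $F$ by at most $C(F+\varepsilon)\varepsilon$. After all the pieces,
$$F\le e^{Ct}\big(V(s^0)+\varepsilon\big)=V(s^0)+O\big(tV(s^0)+\varepsilon\big).$$

Take any arbitrage outcome of $s^0$, with totals $\tilde R$ and benchmark change $D=t\mathbf 1_a-B\mathbf 1_b$. By (10) and $R(s^0)-\tilde R=O(V(s^0))$,
$$V(R(s^0)+D,\ell^0)=V(s^0)+O(tV(s^0)).$$
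The final totals of our route differ from $R(s^0)+D$ only in asset $b$, and $\partial V/\partial R^b$ is bounded below by a positive constant. So the route returns at least $B-O(tV(s^0)+\varepsilon)$. Let $N\to\infty$ and note that $B$ is comparable to $t$. ∎

**Corollary 1.** *Every market that is not poolable has an aligned state $\bar s$ with the following property. For a sufficiently small fixed $\bar t$, the infimum of the shortfalls that safe and arbitrage-free algorithms can guarantee within distance $\delta$ of $\bar s$ is $\Theta(\delta^2)$ as $\delta\to0$. The GMM with compensation attains this order.*

*Proof.* Combine Propositions 4 and 5. ∎

## 7 Conclusion

In our model, reading the reserves of other AMMs is enough to remove arbitrage at no cost to AMMs or traders exactly in poolable markets. There the GMM is the most generous algorithm that does so. A single cycle of pairs, or two different curves on one pair, makes some cost unavoidable. Near alignment and for small orders, the GMM with compensation keeps the cost to traders quadratic in the misalignment, and this order is optimal.

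The model has limits. Splitting is free, and the benchmark is matched as a supremum over routes, so gas costs would weaken the positive results. The GMM with compensation is defined by an optimization problem whose cost on chain we have not studied. We consider only arbitrage among AMMs that all adopt the algorithm, and we do not treat external markets, concentrated liquidity or pools of more than two assets.

Finally, the impossibility concerns algorithms that keep all receipts in the reserves of the AMM that trades. It identifies the markets in which a designer who wants all three guarantees needs a further instrument, such as the transfers of BHS or of Devorsetz and Herlihy.
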